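# Redundant Constraints and the Second-Order Hypotheses of Stabilized Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager's theory of stabilized SQP assumes the strong second-order sufficient condition but no constraint qualification, so it can be applied to redundant descriptions of the feasible set. We determine how far this extends the theory. A description may use finitely many extra variables and $C^2$ constraints, and may depend on the solution and on the cost gradient there, but not on the cost Hessian. For analytic constraints, some description turns quadratic growth into the strong condition if and only if a certain convex set of Hessians is a spectrahedral shadow. When the active gradients are independent, this holds exactly when at most four active constraints have zero multipliers. We also give quadratic constraints, satisfying the Mangasarian–Fromovitz condition, for which no description turns quadratic growth into even the usual second-order condition.

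**Keywords:** stabilized SQP, degenerate optimization, second-order conditions, redundant constraints, copositive matrices, spectrahedral shadows

## 1. Introduction

We study the nonlinear program

$$\text{minimize } f(z)\quad\text{subject to } c(z)\le 0, \tag{1}$$

where $f:\mathbf R^n\to\mathbf R$ and $c:\mathbf R^n\to\mathbf R^m$ are $C^2$. Write $X$ for the feasible set and $\mathcal L=f+\lambda^Tc$ for the Lagrangian. Given $(z_k,\lambda_k)$ and $\rho>0$, Wright's stabilized SQP method [21] obtains a step $w$ and a new multiplier from

$$\min_w\max_{\lambda\ge0}\ \nabla f(z_k)w+\tfrac12w^T\nabla_z^2\mathcal L(z_k,\lambda_k)w+\lambda^T\big(c(z_k)+\nabla c(z_k)w\big)-\tfrac\rho2\|\lambda-\lambda_k\|^2. \tag{2}$$

Let $z_*$ be feasible. The critical cone $K$ consists of those $w$ with $\nabla f(z_*)w=0$ and $\nabla c_i(z_*)w\le0$ for all active $i$. We consider three conditions, the first two of which refer to a Lagrange multiplier $\lambda_*$.

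- **(S)** *Strong condition:* $w^T\nabla_z^2\mathcal L(z_*,\lambda_*)w>0$ for every $w\ne0$ such that $\nabla c_i(z_*)w=0$ whenever $(\lambda_*)_i>0$.
- **(U)** *Usual condition:* the same inequality holds for every nonzero $w\in K$.
- **(Q)** *Quadratic growth:* for some $\alpha>0$, $f(z)\ge f(z_*)+\alpha\|z-z_*\|^2$ for all $z\in X$ near $z_*$.

It is classical that (S) ⇒ (U) ⇒ (Q).

Assuming (S) and Lipschitz second derivatives, Hager [12] proved that, for suitable $\rho$, problem (2) has a locally unique solution, which is a strict local minimizer and is Lipschitz in the data. He deduced quadratic convergence when $\rho$ follows the error, and linear convergence when $\rho$ is small and fixed. Fernández and Solodov [9] obtained superlinear convergence under (U) by selecting a nearby stationary point of the subproblem. Hang and Sarabi [13] recently extended that result to composite problems. For equality constraints, a noncritical multiplier suffices [14]. Condition (S) remains the one that corresponds to local strong convexity of the augmented Lagrangian [17]. At the other end, Anitescu [1] showed that (Q) does not imply (U), even under the Mangasarian–Fromovitz constraint qualification (MFCQ).

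Condition (Q) depends only on $f$ and $X$, whereas (S) and (U) depend on how $X$ is written. Since [12] requires no constraint qualification, we are free to add redundant constraints. Consider

$$\text{minimize } z_1^2+z_2^2+4z_1z_2\quad\text{subject to } z\ge0. \tag{3}$$

At the origin, (U) holds and (S) fails. If we append $-z_1z_2\le0$ and give it the multiplier 4, the Lagrangian becomes $z_1^2+z_2^2$, and all of Hager's conclusions apply.

This device can fail in five variables. Let $C$ be the adjacency matrix of the 5-cycle, and let $H=\mathbf 1\mathbf 1^T-2C$ be Horn's copositive matrix [6]. For $0<\epsilon<1/5$, the cost $\frac12z^T(H+\epsilon I)z$ satisfies (U) on $z\ge0$. After all products are appended, (S) requires $H+\epsilon I-N$ to be positive definite for some entrywise nonnegative $N$. This is impossible, since its inner product with the positive semidefinite matrix $I+\frac35C$ is at most $5\epsilon-1$.

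Could other constraints, or extra variables, do better? For a single cost the answer is trivially yes: the inequality in (Q) is itself a locally redundant constraint that produces (S). As with constraint qualifications, the meaningful question is whether one description serves all costs. We prove the following.

- For analytic constraints, some description turns (Q) into (S) for all costs with a given gradient exactly when the closure of the set of admissible Hessians is a spectrahedral shadow (Theorem 1).
- For affine constraints or independent active gradients, this happens exactly when $K$ has dimension at most four modulo its lineality space (Theorem 2).
- There is a feasible set satisfying the MFCQ for which no description turns (Q) into (U) (Theorem 3). Thus the weaker hypothesis of [9] cannot always be reached either.

Section 5 shows that these obstructions apply to the conclusions of [12] as well as to its hypotheses.

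Products of constraints were used to strengthen relaxations by Shor [20] and by Sherali and Adams [19]. Theorem 2 rests on Diananda's theorem [6], used piecewise as in [2], and on the theorem of Bodirsky, Kummer, and Thom [3] about copositive matrices; see [16] for copositivity over symmetric cones. The link between semidefinite lifts and sums of squares comes from [11, 18]. The proof of Theorem 3 adapts Scheiderer's argument at a generic smooth point [18], also used by Fawzi [8]. An additional step is needed there, because (U) provides only a copositive certificate.

## 2. Reformulation theory

We take $z_*=0$ and $f(0)=0$, discard inactive constraints, and regard an equation as two inequalities.

A *description* of $X$ is a $C^2$ map $\varphi$ with finitely many components, defined near the origin of $\mathbf R^n\times\mathbf R^l$ for some $l\ge0$, such that $\varphi(0,0)\le0$ and:

- **(D1)** $\varphi(z,u)\le0$ implies $z\in X$.
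- **(D2)** If $z_k\in X$ and $z_k\to0$, then there are $u_k\to0$ with $\varphi(z_k,u_k)\le0$ for large $k$.

The reformulated problem is

$$\text{minimize } f(z)\quad\text{subject to }\varphi(z,u)\le0. \tag{4}$$

These properties ensure that the origin is a local minimizer of (4) exactly when it is one of (1); compare the openness condition in [15]. Valid inequalities, slack variables, squared slacks, and smooth changes of variables are all covered.

For $g\in\mathbf R^n$, let $\mathcal Q(g)$ be the open convex set of quadratic forms $Q$ for which $g^Tz+Q(z)$ satisfies (Q). All three conditions depend on $f$ only through its gradient and Hessian at the origin, so it suffices to consider costs of this form.

A *spectrahedral shadow*, or briefly a *shadow*, is a linear image of an affine section of a cone of positive semidefinite matrices. Shadows are preserved by finite intersections, by affine images and preimages, and by closure [10].

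**Theorem 1.** *Suppose that $\mathcal Q(g)$ is nonempty.*

*(a) If $\operatorname{cl}\mathcal Q(g)$ is not a shadow, then for every description there is a nonempty open set of $Q\in\mathcal Q(g)$ for which (4), with cost $g^Tz+Q(z)$, has no multiplier satisfying (S).*

*(b) If $\operatorname{cl}\mathcal Q(g)$ is a shadow and $c$ is real analytic near $0$, then there is a description with the following property. For every $C^2$ cost that has gradient $g$ at the origin and satisfies (Q), problem (4) has a multiplier at which the Hessian of the Lagrangian is positive definite. The description consists of $c(z)\le0$ and polynomial constraints of degree at most three.*

The construction in (b) uses the solution, so it is an existence result. Part (a) holds even though the description may use the same information.

We will repeatedly use the following form of Finsler's lemma, which follows from compactness of the unit sphere.

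- **(F)** Let $q$ and $p\ge0$ be continuous and positively homogeneous of degree two on a closed cone. If $q>0$ at the nonzero points where $p=0$, then for large $\beta$ we have $q+\beta p>0$ at all nonzero points.

For a vector space $\mathcal U$ of real functions on a set, let $\Sigma\mathcal U^2$ be the set of finite sums of squares of its elements. The next lemma is a version of the factorization theorems in [11, 18]. It is proved in the Appendix.

**Lemma 1.** *Let $\ell_e$, $e\in E$, be affine functions on a finite-dimensional space, and let $\mathcal C=\{Q:\ell_e(Q)\ge0\text{ for all }e\in E\}$ be nonempty. Write $\ell(Q)$ for the function $e\mapsto\ell_e(Q)$.*

*(a) If $\mathcal C$ is a shadow, there is a finite-dimensional space $\mathcal U$ of functions on $E$ such that $\ell(Q)\in\Sigma\mathcal U^2$ for all $Q\in\mathcal C$.*

*(b) If, for some finite-dimensional $\mathcal U$, this inclusion holds on a dense subset of $\mathcal C$, then $\mathcal C$ is a shadow.*

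We prove Theorem 1 by first expressing $\mathcal Q(g)$ through affine inequalities, and then passing in both directions between descriptions and sums of squares.

**Part 1 (Limit directions).** Since $\mathcal Q(g)\ne\emptyset$, there is $M\ge1$ such that

$$\tau(z):=\big(g^Tz+M\|z\|^2\big)^{1/2}$$

is defined and satisfies $\tau(z)\ge\|z\|$ for $z\in X$ near $0$. Let $E$ be the set of limit points of $z/\tau(z)$ as $z\to0$ in $X\setminus\{0\}$. It is a compact subset of the unit ball. Define

$$\ell_e(Q)=1-M\|e\|^2+Q(e), \tag{5}$$

so that $g^Tz+Q(z)=\tau(z)^2\,\ell_{z/\tau(z)}(Q)$.

If $\ell(Q)>0$ on $E$, the cost is bounded below near $0$ by a positive multiple of $\tau(z)^2$, and (Q) holds. Conversely, (Q) gives $\ell_e(Q)\ge\alpha\|e\|^2$ on $E$, while $\ell_0(Q)=1$. Hence

$$\mathcal Q(g)=\{Q:\ell(Q)>0\text{ on }E\},\qquad \operatorname{cl}\mathcal Q(g)=\{Q:\ell(Q)\ge0\text{ on }E\}. \tag{6}$$

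The second identity follows from the first by adding $\epsilon\|\cdot\|^2$ to $Q$.

**Part 2 (Certificates from multipliers).** Fix a description, discarding inactive components so that $\varphi(0)=0$. We may assume that some cost $f_1$ with gradient $g$ satisfies (U) in (4), since otherwise (a) is immediate. All costs with gradient $g$ have the same critical cone in (4), namely

$$\hat K=\{(w,y):\ \nabla\varphi(0)(w,y)\le0,\ g^Tw=0\}.$$

Let $(\kappa_j,\lambda^j)$, $1\le j\le r$, generate the polyhedral cone

$$\{(\kappa,\lambda)\ge0:\ \kappa(g,0)+\nabla\varphi(0)^T\lambda=0\},$$

and define the polynomials

$$p_j(w,y)=\kappa_j(1-M\|w\|^2)-\tfrac12\sum_i\lambda^j_i\,(w,y)^T\nabla^2\varphi_i(0)(w,y).$$

We claim that for each $e\in E$ there is $y$ with

$$(e,y)\in\hat K,\qquad p_j(e,y)\ge0\quad(1\le j\le r). \tag{7}$$

Choose $z_k\to0$ in $X$ with $z_k/\tau_k\to e$, where $\tau_k=\tau(z_k)$, and choose $u_k$ by (D2). Since (U) implies quadratic growth in (4), there are positive constants $\alpha,\beta$ with

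$$\alpha\|(z_k,u_k)\|^2\le f_1(z_k)\le\beta\tau_k^2$$

for large $k$. Along a subsequence, therefore, $u_k/\tau_k\to y$.

Dividing $\varphi(z_k,u_k)\le0$ and $g^Tz_k=\tau_k^2-M\|z_k\|^2$ by $\tau_k$ and taking limits gives $(e,y)\in\hat K$. The linear part of $(\lambda^j)^T\varphi$ is $-\kappa_jg^Tz$, so

$$0\le-\tau_k^{-2}(\lambda^j)^T\varphi(z_k,u_k)\longrightarrow p_j(e,y).$$

This proves (7). Fix one such $y=y(e)$ for each $e$.

Now let $\lambda$ be a multiplier in (4) for the cost $g^Tz+Q(z)$, and let $B$ be half the Hessian form of the Lagrangian. Writing $(1,\lambda)=\sum_j\nu_j(\kappa_j,\lambda^j)$ with $\nu_j\ge0$, we obtain the identity

$$\ell_e(Q)=B(e,y)+\sum_j\nu_j\,p_j(e,y). \tag{8}$$

If (S) holds, then $B$ is a sum of squares of linear forms on a subspace containing $\hat K$. Hence $\ell(Q)\in\Sigma\mathcal U^2$, where $\mathcal U$ is spanned by the coordinates of $e$ and $y(e)$ and by the functions $\sqrt{p_j(e,y(e))}$.

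The space $\mathcal U$ does not depend on $Q$ or $\lambda$. If the forms for which (S) holds were dense in $\mathcal Q(g)$, then (6) and Lemma 1(b) would make $\operatorname{cl}\mathcal Q(g)$ a shadow. This proves (a).

**Part 3 (Construction of a description).** If $E$ is empty, then $0$ is isolated in $X$, and it suffices to append $z=0$ and $\|z\|^2\le0$. Assume that $E$ is nonempty, and take $\mathcal U$ from Lemma 1(a). Each $\ell(Q)$ is bounded on $E$, so we may replace $\mathcal U$ by its subspace of bounded functions. List a basis as a vector function $b$, scaled so that $\|b(e)\|\le1$ on $E$.

Restrict $X$ to a small closed ball and consider

$$\theta(s)=\sup\{\operatorname{dist}(z/\tau(z),E):\ z\in X,\ 0<\tau(z)\le s\}.$$

By the definition of $E$, $\theta(s)\to0$ as $s\to0$. Since $c$ is analytic, $\theta$ is globally subanalytic, and such a function tending to zero is bounded by a positive power of $s$ [7]. Thus there is an integer $J\ge1$ with $\theta(s)\le s^{2^{-J}}$ for small $s$.

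Let $R_1,R_2,\dots$ be a basis of the quadratic forms that vanish at $(1,e,b(e))$ for every $e\in E$. Introduce variables $u=(t,w,y,v)$, with $v\in\mathbf R^J$, and append to $c(z)\le0$ the constraints

$$t^2-g^Tz-M\|z\|^2\le0, \tag{9}$$

$$R_i(t,w,y)=0\ \text{ for all }i,\qquad \|w\|^2+\|y\|^2-2t^2\le0, \tag{10}$$

$$v_1^2-t^3\le0,\qquad v_{j+1}^2-tv_j\le0\ \ (1\le j<J),\qquad \|z-w\|^2-v_J^2\le0. \tag{11}$$

Property (D1) is clear. For small nonzero $z\in X$, let $e\in E$ be nearest to $z/\tau(z)$ and put

$$t=\tau(z),\qquad w=te,\qquad y=t\,b(e),\qquad v_j=t^{1+2^{-j}}.$$

These values satisfy (9)–(11) and tend to zero with $z$. This proves (D2).

Let $Q\in\mathcal Q(g)$. Give $c$ the multiplier zero and (9) the multiplier one. The gradient of the Lagrangian then vanishes at the origin, and its quadratic part is

$$q(t,z)=t^2-M\|z\|^2+Q(z).$$

The constraints in (10) and (11) are active and have zero gradients at the origin, so their multipliers may be any nonnegative numbers.

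For small $\delta>0$, the form $Q_\delta=M\|\cdot\|^2+(Q-M\|\cdot\|^2)/(1-\delta)$ lies in $\mathcal Q(g)$, and $\ell(Q)=\delta+(1-\delta)\ell(Q_\delta)$. Hence there is a positive semidefinite $G$ with

$$q(1,e)=\delta+b(e)^TGb(e)\qquad(e\in E).$$

It follows that $q(t,w)-\delta t^2-y^TGy$ is a linear combination of the $R_i$. Use the equations in (10) to subtract this combination, and give the inequality in (10) the multiplier $\delta/4$. On the subspace $\{z=w,\ v=0\}$, the quadratic part of the Lagrangian is now

$$\tfrac\delta2t^2+\tfrac\delta4\big(\|w\|^2+\|y\|^2\big)+y^TGy,$$

which is positive definite.

We enlarge this subspace by taking the constraints (11) in reverse order. On $\{v=0\}$, the last one contributes $\|z-w\|^2$. By (F), a large multiplier makes the form positive definite on $\{v=0\}$.

Suppose the form is positive definite on $\{v_1=\dots=v_j=0\}$. On $\{v_1=\dots=v_{j-1}=0\}$, the constraint that bounds $v_j^2$ has quadratic part $v_j^2$. By (F), a large multiplier gives positive definiteness on this larger subspace. After the step $j=1$, the form is positive definite on the whole space. This proves (b). $\square$

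## 3. Polyhedral critical cones

For a polyhedral cone $K$, put

$$d(K)=\dim K-\dim(K\cap-K),$$

and let $\operatorname{COP}(K)$ be the cone of quadratic forms that are nonnegative on $K$. If $K$ is a critical cone and the active gradients are independent, then $d(K)$ is the number of active constraints with zero multiplier.

**Theorem 2.**

*(a) Suppose that (U) holds at $\lambda_*$ and that at most four active constraints have zero multipliers. After the constraints $-c_ic_j\le0$, $i<j$, are appended, (S) holds at a multiplier extending $\lambda_*$. No constraint qualification is required.*

*(b) Suppose that $c$ is affine or that the active gradients are independent. Let $g$ be a cost gradient for which a multiplier exists, and let $K$ be its critical cone. If $d(K)\le4$, then in some description every cost with gradient $g$ satisfying (Q) has a multiplier satisfying (S). If $d(K)\ge5$, then for every description there is a nonempty open set of forms $Q$ such that $g^Tz+Q(z)$ satisfies (U) in (1), but has no multiplier satisfying (S) in (4).*

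The description in (a) requires no knowledge of the solution or the cost. For data with Lipschitz second derivatives, it makes the results of [12] available near the extended multiplier.

We use two known theorems. Diananda [6] proved that a copositive matrix of order at most four is the sum of a positive semidefinite matrix and an entrywise nonnegative one. Bodirsky, Kummer, and Thom [3] proved that $\operatorname{COP}(\mathbf R^5_+)$ is not a shadow.

**Lemma 2.** *Let $L$ be a finite-dimensional vector space and let $k\le4$. A quadratic form in $(x,t)$ that is positive at the nonzero points of $L\times\mathbf R_+^k$ is the sum of a positive definite form and $t^TNt$, where $N$ is symmetric and nonnegative with zero diagonal.*

**Proof:** Subtract $\delta(\|x\|^2+\|t\|^2)$, with $\delta>0$ small enough to preserve the hypothesis. The resulting form is positive definite on $L$, so we can complete the square in $x$. What remains is a copositive form in $t$. Apply Diananda's theorem, move the diagonal of the nonnegative matrix into the semidefinite part, and restore the subtracted term. $\square$

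**Lemma 3.** *For a polyhedral cone $K$, $\operatorname{COP}(K)$ is a shadow if and only if $d(K)\le4$.*

**Proof:** Let $L=K\cap-K$, and suppose first that $d(K)\le4$. By Carathéodory's theorem, $K$ is a finite union of linear images of $L\times\mathbf R^4_+$. Thus $\operatorname{COP}(K)$ is a finite intersection of linear preimages of $\operatorname{COP}(L\times\mathbf R^4_+)$. By Lemma 2, the latter cone is the closure of a shadow, so $\operatorname{COP}(K)$ is a shadow.

Now let $d(K)\ge5$, and suppose that $\operatorname{COP}(K)$ is a shadow. By Lemma 1(a), there is a space $\mathcal U$ of functions on $K$, of finite dimension $k$, such that each form in $\operatorname{COP}(K)$ restricts to an element of $\Sigma\mathcal U^2$. We will deform a face of $K\cap L^\perp$ into the orthant while keeping $k$ fixed.

Choose faces $\{0\}=F_0\subset F_1\subset\dots\subset F_5=F$ of the pointed cone $K\cap L^\perp$, with $\dim F_i=i$. Vectors $a_i\in F_i\setminus F_{i-1}$ form a basis of $\operatorname{span}F$, which we use to identify that space with $\mathbf R^5$. Then $\mathbf R^5_+\subset F$. Since $F_{i-1}$ is a facet of $F_i$, the last nonzero coordinate of each nonzero point of $F$ is positive. Consequently, if $D_s=\operatorname{diag}(s,s^2,\dots,s^5)$ and $a$ is a nonzero generator of $F$, then $D_sa/\|D_sa\|$ tends to a coordinate unit vector as $s\to\infty$.

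Let $\Delta$ be the standard simplex in $\mathbf R^5$, and let $P$ be a quadratic form that is positive on $\Delta$. For large $s$, $P$ is positive on the convex hull of the finitely many normalized generators of $D_sF$. Hence $P\circ D_s>0$ on $F\setminus\{0\}$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}F$. Since $K\cap\operatorname{span}F=F$, (F) shows that

$$P(D_s\Pi w)+\beta\|w-\Pi w\|^2$$

belongs to $\operatorname{COP}(K)$ for large $\beta$. Substituting $w=D_s^{-1}x$ with $x\in\Delta$ gives $P|_\Delta\in\Sigma\mathcal U_s^2$. Here $\mathcal U_s$ is the space of those functions $x\mapsto h(D_s^{-1}x)$, $h\in\mathcal U$, that are bounded on $\Delta$.

Choose an Auerbach basis of $\mathcal U_s$ for the supremum norm. Its elements have norm one, and each coefficient of a function is bounded by the norm of that function. Pad the basis with zeros to obtain $h_{s,1},\dots,h_{s,k}$. Factoring a Gram matrix gives

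$$P=\sum_{j=1}^k\Big(\sum_{i=1}^k\gamma_{s,ij}h_{s,i}\Big)^2\ \text{ on }\Delta,\qquad |\gamma_{s,ij}|\le\max_\Delta\sqrt P.$$

By Tychonoff's theorem, along a subnet of $s\to\infty$ the functions $h_{s,i}$ converge pointwise to functions $h_i$. This subnet does not depend on $P$. For each $P$, the coefficients converge along a further subnet, so $P|_\Delta$ is a sum of squares from $\operatorname{span}\{h_1,\dots,h_k\}$. By Lemma 1(b), $\operatorname{COP}(\mathbf R^5_+)$ is a shadow, contrary to [3]. $\square$

**Proof of Theorem 2:** For (a), let $H=\nabla_z^2\mathcal L(0,\lambda_*)$. Let $A_+$ and $A_0$ have as rows the active gradients with positive and zero multipliers, respectively. By (U) and (F), for large $\beta$ the form

$$w^THw+\beta\|A_0w+t\|^2$$

is positive at all nonzero $(w,t)$ with $A_+w=0$ and $t\ge0$. Apply Lemma 2 and substitute $t=-A_0w$. It follows that $H-A_0^TNA_0$ is positive definite on $\ker A_+$.

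For two active constraints $i<j$ with zero multipliers, give $-c_ic_j\le0$ the multiplier $N_{ij}$. Give the other products the multiplier zero. The products used have zero gradients at the origin, and the new Hessian is $H-A_0^TNA_0$. Hence (S) holds.

For (b), suppose first that $c$ is affine. Condition (U) says that $Q>0$ on $K\setminus\{0\}$, and it implies (Q). Conversely, small elements of $K$ are feasible and the cost equals $Q$ on $K$, so (Q) implies (U). Thus $\operatorname{cl}\mathcal Q(g)=\operatorname{COP}(K)$, and the assertion follows from Theorem 1 and Lemma 3.

If the active gradients are independent, complete the active constraint functions by linear functions to a local coordinate system. The constraints are affine in these coordinates. The change of coordinates preserves descriptions, multipliers, $d(K)$, and all three conditions. For a fixed gradient, it acts on cost Hessians by an invertible affine map. The result therefore follows from the affine case. $\square$

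## 4. Quadratic growth and the usual condition

For quadratic forms $q_1,\dots,q_m$, consider

$$X=\{(x,t):\ q_i(x)\le t\text{ for all }i\}, \tag{12}$$

and let $g$ be the gradient of $t$. The MFCQ holds in the direction of increasing $t$. Put $\bar q=\max_iq_i$ and $s=t-\bar q(x)$. On $X$ we have $s\ge0$ and

$$t+Q(x,t)=s+\bar q(x)+Q(x,0)+o(s+\|x\|^2).$$

Therefore

$$\mathcal Q(g)=\{Q:\ \bar q(x)+Q(x,0)>0\text{ for all }x\ne0\}. \tag{13}$$

Anitescu's example [1] has the form (12) with $x\in\mathbf R^2$, and every such example can be repaired. Indeed, the plane splits into finitely many convex sectors, on each of which $\bar q$ is a single quadratic form. By (13) and Lemma 3, $\operatorname{cl}\mathcal Q(g)$ is a shadow, so Theorem 1(b) supplies even (S). In higher dimensions a repair may be impossible.

**Theorem 3.** *Let $X$ be the set of pairs $(Z,t)\in\mathbf R^{4\times4}\times\mathbf R$ such that every $2\times2$ minor of $Z$ lies in $[-t,t]$. For every description of $X$, there is a nonempty open set of quadratic forms $Q$ such that $t+Q(Z,t)$ satisfies (Q), but (4) has no multiplier satisfying (U).*

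We use Choi's theorem [5] that the biquadratic form

$$\chi(a,b)=\sum_{i=1}^3\big(a_i^2b_i^2+2a_i^2b_{i+1}^2-2a_ia_{i+1}b_ib_{i+1}\big),$$

with indices taken modulo 3, is nonnegative but is not a sum of squares of bilinear forms.

**Proof:** The set $X$ has the form (12), with the minors and their negatives as the $q_i$. Suppose that, in some description, (U) holds for a dense set of $Q\in\mathcal Q(g)$.

*Step 1 (A copositive representation).* Since $t\ge0$ on $X$, we may take $M=1$ in Section 2. For $\xi=(a,b)\in\mathbf R^3\times\mathbf R^3$, put

$$Z(\xi)=\begin{pmatrix}a\\1\end{pmatrix}\begin{pmatrix}b\\1\end{pmatrix}^T,\qquad e(\xi)=\big(Z(\xi)/\|Z(\xi)\|,\,0\big),$$

where the norm is the Frobenius norm. Then $e(\xi)\in E$ and $\ell_{e(\xi)}(Q)=Q(e(\xi))$.

The conditions (7) are semialgebraic, because they involve $\varphi$ only through its derivatives at the origin. By semialgebraic choice [7], we can select a solution $y(\xi)$ semialgebraically. Define

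$$\omega(\xi)=\|Z(\xi)\|\,\big(e(\xi),\,y(\xi),\,\sqrt{p_1},\dots,\sqrt{p_r}\big),$$

with each $p_j$ evaluated at $(e(\xi),y(\xi))$. This map takes values in the polyhedral cone $\Gamma=\hat K\times\mathbf R^r$. By (8), whenever (U) holds for $Q$, there is a quadratic form $B$, nonnegative on $\Gamma$, such that

$$Q(Z(\xi),0)=B(\omega(\xi))\quad\text{for all }\xi. \tag{14}$$

*Step 2 (Passage to the boundary).* By analytic cell decomposition [7], there is a nonempty open set $O\subset\mathbf R^6$ on which $\omega$ is analytic and stays in the relative interior of one face of $\Gamma$. Let $V=\operatorname{span}\omega(O)$. Then each $\omega(\xi)$, $\xi\in O$, is an interior point of $\Gamma\cap V$ relative to $V$.

Let $\mathcal B$ be the closed cone of quadratic forms on $V$ that are nonnegative on $\Gamma\cap V$. If $B\in\mathcal B$ vanishes at $\omega(\xi)$ for some $\xi\in O$, then that point is an unconstrained local minimizer of $B$ on $V$. Hence

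$$B\text{ is positive semidefinite on }V,\qquad \omega(\xi)\in\ker B. \tag{15}$$

In particular, the only $B\in\mathcal B$ that vanishes on all of $\omega(O)$ is $B=0$. A linear map whose kernel meets a closed finite-dimensional cone only at zero maps that cone onto a closed cone. Thus

$$\mathcal F=\{B\circ\omega|_O:\ B\in\mathcal B\}$$

is a closed cone in a finite-dimensional space of functions.

By (14) and density, $Q(Z(\cdot),0)\in\mathcal F$ for every $Q\in\mathcal Q(g)$. Let $P$ be a quadratic form in $Z$ that is positive on all matrices of rank one. Here $\bar q\ge0$ vanishes exactly on the matrices of rank at most one. By (F) and (13), a small positive multiple of $P$ lies in $\mathcal Q(g)$, and so $P(Z(\cdot))\in\mathcal F$. Since $\mathcal F$ is closed, the same holds when $P$ is only nonnegative on matrices of rank one.

*Step 3 (Contradiction).* Fix $\xi^0=(a^0,b^0)\in O$. The expression $\chi(a-a_4a^0,\,b-b_4b^0)$ is a nonnegative biquadratic form in $(a,a_4)$ and $(b,b_4)$. It is therefore given by a quadratic form on $4\times4$ matrices that is nonnegative on those of rank one. By Step 2, there is $B\in\mathcal B$ with

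$$\chi(\xi-\xi^0)=B(\omega(\xi))\qquad(\xi\in O).$$

The left side vanishes at $\xi^0$, so $B$ is positive semidefinite by (15). Consequently $\chi(\xi-\xi^0)=\sum_ih_i(\xi)^2$ with each $h_i$ analytic on $O$.

Compare Taylor expansions at $\xi^0$. The constant and linear terms of the $h_i$ vanish, and $\chi$ is the sum of the squares of their quadratic terms. Those terms are bilinear, because $\chi(a,0)=\chi(0,b)=0$. This contradicts Choi's theorem. $\square$

## 5. Consequences for the stabilized subproblem

Form (2) at a solution and multiplier $(0,\lambda_*)$, and let the last term be centered at a vector $\mu$ in place of $\lambda_*$.

**Proposition 1.** *Fix $\rho>0$.*

*(a) If $w=0$ is a strict local minimizer when $\mu=\lambda_*$, then (U) holds at $\lambda_*$.*

*(b) Suppose also that, for every $\mu\in\mathbf R^m$ near $\lambda_*$, the first-order conditions of the subproblem have only one solution in a fixed neighborhood of $(0,\lambda_*)$. Then (S) holds at $\lambda_*$.*

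**Proof:** Let $H$, $A_+$, and $A_0$ be as in the proof of Theorem 2. Obtain $\mu$ from $\lambda_*$ by replacing each zero component with $-\epsilon/\rho$, where $\epsilon\ge0$. This amounts to relaxing those constraints, the perturbation discussed in the introduction of [12]. After maximizing over $\lambda$, the cost near $0$ is, up to a constant,

$$\psi_\epsilon(w)=\tfrac12w^T\big(H+A_+^TA_+/\rho\big)w+\tfrac1{2\rho}\|\max(A_0w-\epsilon\mathbf 1,\,0)\|^2.$$

The function $\psi_0$ is positively homogeneous of degree two. The hypothesis of (a) therefore gives $\psi_0(w)\ge\alpha\|w\|^2$ for some $\alpha>0$. On $K$ we have $\psi_0(w)=\frac12w^THw$, which proves (a).

For $\epsilon>0$, we have $\psi_\epsilon(0)=0$ and $\psi_\epsilon(w)\ge\alpha\|w\|^2-\beta\epsilon\|w\|$ for a constant $\beta$. Thus $\psi_\epsilon$ has global minimizers, all of size $O(\epsilon)$. For small $\epsilon$, each of them gives a solution of the first-order conditions near $(0,\lambda_*)$, and so does $w=0$. By uniqueness, $0$ is the only global minimizer. The last term of $\psi_\epsilon$ vanishes near $0$, so $H+A_+^TA_+/\rho$ is positive definite. This gives (S). $\square$

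When started at $(z_*,\lambda_*)$, Theorem 1 of [12] asserts the hypothesis of (a) for small $\rho$. Lemma 1 of [12] asserts the additional hypothesis of (b). For the exceptional costs in our Theorems 1(a) and 2(b), these two conclusions therefore cannot both hold at any multiplier of the reformulated problem. For the costs in Theorem 3, the first conclusion already fails at every multiplier.

These obstructions concern minimality and uniqueness in the subproblem. They do not rule out convergence along suitably selected stationary points, as in [9, 14].

## Appendix: A factorization lemma

**Proof of Lemma 1:** For (a), write $\mathcal C=\{\pi(G):G\in\mathcal A,\ G\succeq0\}$, with $\pi$ linear and $\mathcal A$ affine. After passing to the smallest face of the semidefinite cone that contains this section, we may assume that $\mathcal A$ contains a positive definite matrix.

For $e\in E$, let $s_e\ge0$ be the infimum of $\ell_e$ over $\mathcal C$. Semidefinite duality under Slater's condition provides $Y_e\succeq0$ such that

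$$\ell_e(\pi(G))=s_e+\operatorname{tr}(Y_eG)\qquad(G\in\mathcal A).$$

When $G\succeq0$, the right side equals $s_e+\|Y_e^{1/2}G^{1/2}\|_F^2$. We may therefore take $\mathcal U$ to be the span of $\sqrt{s_e}$ and the entries of $Y_e^{1/2}$, regarded as functions of $e$.

For (b), list a basis of $\mathcal U$ as a vector function $b$. The set

$$\{Q:\ \text{there is }G\succeq0\text{ with }\ell_e(Q)=b(e)^TGb(e)\text{ for all }e\in E\}$$

is a shadow, since the equations define an affine subspace of pairs $(Q,G)$. It is contained in the closed set $\mathcal C$ and is dense there by assumption. Hence $\mathcal C$ is the closure of a shadow, and is itself a shadow [10]. $\square$
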